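\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathsf{E}\,}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\eop}{{\hfill $\Box$}\medskip}

\title{Which matrix has the longest critical\\ switching interval in high dimensions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How late can a trajectory of a stable linear system enter the interior of its
symmetrized convex hull? This moment $T_{cut}$, added to the dwell time, bounds the
switching intervals that have to be examined in a stability test. We prove that in every
sufficiently large dimension~$d$, among all real Hurwitz matrices with a given stability
margin~$\alpha$, the Jordan block is the only maximizer of~$T_{cut}$ up to similarity.
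The maximum is less than $2d/\alpha$ by a quantity of order $d^{1/3}/\alpha$. The proof
uses a two-sided estimate that holds in all dimensions: $T_{cut}$ equals the maximal
group delay of the all-pass filter generated by the minimal polynomial, up to explicit
remainders. Examples show that the orders of both remainders are attained.
\end{abstract}

\section{Introduction}

Let $\mathcal A$ be a compact set of real $d\times d$ matrices, called regimes. In the
switching system $\dot{\boldsymbol x}=A(t)\boldsymbol x$, the function $A(\cdot)$ is
piecewise constant and keeps each value $A\in\mathcal A$ for at least a given dwell time
$m(A)>0$. Stability means that all trajectories tend to zero.

Protasov and Kamalov~\cite{PK} (see also~\cite{KP}) showed that long switching intervals
can be ignored in a stability test. Take a generic trajectory of
$\dot{\boldsymbol x}=A\boldsymbol x$ with a Hurwitz matrix~$A$, and let $G$ be the convex
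hull of the points $\pm\boldsymbol x(t)$, $t\ge0$. The trajectory runs along the relative
boundary of~$G$ until some moment $T_{cut}(A)$ and stays in the relative interior
afterwards.

\smallskip
\noindent\textbf{Theorem A}~\cite[Theorem 2]{PK}. {\em A system with Hurwitz regimes is
stable if and only if it is stable under those switching laws in which no interval of a
regime~$A$ is longer than $m(A)+T_{cut}(A)$.}
\smallskip

In \cite{PK,KP} the number $T_{cut}(A)$ is obtained from explicit equations when $d=2$,
and numerically, one matrix at a time, when $d>2$. We ask
{\em how large $T_{cut}(A)$ can be, and which matrix is the worst.} Since
$T_{cut}(sA)=T_{cut}(A)/s$ for $s>0$, we fix the {\em stability margin} $\alpha(A)$, the
distance from the spectrum to the imaginary axis. No upper bound is imposed on the norm
of~$A$ or on its frequencies.

Theorem~\ref{th.main} in Section~5 gives the answer for all $d$ above an absolute
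constant: the only worst matrix, up to similarity, is the Jordan block. For this block,
$2d-\alpha T_{cut}$ is positive and of order $d^{1/3}$. In these dimensions, therefore,
$T_{cut}(A)$ can be replaced in Theorem~A by $2d/\alpha(A)$. We do not settle the
extremal problem in low dimensions.

To get there we locate $T_{cut}$ for an arbitrary Hurwitz matrix. Let $\chi$ be its
minimal polynomial, and let $\tau$ be twice the maximal angular velocity of the Mikhailov
curve $\omega\mapsto\chi(i\omega)$. Theorem~\ref{th.delay} in Section~3 implies that if
$\alpha(A)=1$, then
$$
-8\,\tau^{1/3}\ \le\ T_{cut}(A)-\tau\ \le\ 4\,\bigl(\tau^{1/3}\ln^{2/3}(2d)+\ln (2d)\bigr).
$$
The orders of both remainders are attained (Sections 4 and~6). For a real spectrum, the
same theorem gives $T_{cut}\sim\sum 2/|\lambda_j|$, summed over the roots of~$\chi$,
whenever $\alpha=1$ and this sum tends to infinity.

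In the language of approximation theory, $T_{cut}$ is the last point at which an
exponential sum can attain its uniform norm on the half-line. The Jordan block
corresponds to polynomials with the Laguerre weight, for which the leading term $2d$ is
the classical Mhaskar--Rakhmanov--Saff number~\cite{MS}. Sums with {\em real} exponents
can be compared with this case by Descartes' rule of signs, see~\cite[Lemma 12.8]{E};
Protasov and Jungers~\cite{PJ} proved a comparison of this type for Markov--Bernstein
constants. Also for real exponents, Stef\'ansson~\cite{St} bounded the zeros of the
M\"untz--Legendre functions by $\sum2/|\lambda_j|$.

Complex exponents do not form a Chebyshev system on the half-line, so zero counting is
not available. The closest results we know concern the $L_2$-norm.
Erd\'elyi~\cite[Theorem 3.1]{E} showed that a sum of $d$ exponentials has all but an
exponentially small part of its energy on $[0,\,4.5\,d/\alpha]$. For exponents on one
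vertical line, Zhang~\cite[Lemma 3.3]{Z} bounded the mean of the energy distribution by
$2d/\alpha$. A discrete-time relative of our theorem is due to Pt\'ak~\cite{Pt}: among
Euclidean contractions with spectral radius at most $r<1$, the norm $\|A^d\|$ is maximized
by a matrix with a single Jordan block. Our argument is different from these. We
convolve an extremal exponential sum with a probability distribution that turns it into
a weighted polynomial and delays its peak.

\section{Quasipolynomials and the group delay}

Throughout, $A$ is a real Hurwitz matrix with minimal polynomial
$$
\chi(z)=\prod_{j=1}^n(z-\lambda_j),\qquad \lambda_j=-\alpha_j+i\beta_j,\qquad
\alpha(A)=\min_j\alpha_j .
$$
Let $\cP_A$ be the $n$-dimensional space of real solutions of $\chi(d/dt)\,p=0$ on
$[0,\infty)$, and let $\|p\|=\max_{t\ge0}|p(t)|$. These solutions are precisely the linear
functionals of a generic trajectory. Taking supporting hyperplanes of~$G$, one obtains,
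for $T\ge0$,
\begin{equation}\label{eq.peak}
T\le T_{cut}(A)\quad\Longleftrightarrow\quad p(T)=\|p\|=1\ \mbox{ for some }p\in\cP_A ,
\end{equation}
see~\cite[Proposition 1 and the proof of Theorem 3]{PK}. If a nonzero {\em complex}
solution $p$ has its largest modulus at~$T$, then also $T\le T_{cut}(A)$: apply
(\ref{eq.peak}) to $\re\bigl(p/p(T)\bigr)$.

We put
$$
\tau_A(\omega)=2\,\frac{d}{d\omega}\arg\chi(i\omega)
=\sum_{j=1}^n\frac{2\alpha_j}{\alpha_j^2+(\omega-\beta_j)^2},\qquad
\tau=\max_{\omega\in\mathbb R}\tau_A(\omega),\qquad S=\sum_{j=1}^n\frac2{\alpha_j}\,.
$$
The numbers $\tau$ and $S$ scale in the same way as $T_{cut}$. In the rest of this
section $\alpha(A)=1$, so that $2\le\tau\le S\le2n$. The letter $c$ stands for positive
absolute constants that may change from place to place. The constants in $O(\cdot)$ and
$\asymp$ are absolute as well.

Consider the Blaschke product (all-pass filter) $B$ and the function $D=-B'/B$:
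$$
B(z)=\prod_{j=1}^n\frac{z+\bar\lambda_j}{z-\lambda_j},\qquad
D(z)=\sum_{j=1}^n\Bigl(\frac1{\alpha_j+\zeta_j}+\frac1{\alpha_j-\zeta_j}\Bigr),\qquad
\zeta_j=z-i\beta_j .
$$
We have $D(i\omega)=\tau_A(\omega)$ and $B(i\omega)=e^{-i\varphi(\omega)}$ with
$\varphi'=\tau_A$. Thus $\tau_A$ is the {\em group delay} of~$B$. Since
$\tau_A(\omega)=2\sum\re(i\omega-\lambda_j)^{-1}$ and
$|i\omega-\lambda_j|\ge\alpha_j\ge1$,
\begin{equation}\label{eq.second}
|\tau_A''(\omega)|\ \le\ 4\sum_j|i\omega-\lambda_j|^{-3}\ \le\ 2\tau .
\end{equation}

We extend the elements of $\cP_A$ by zero to $t<0$ and write
$\widehat f(z)=\int_{\mathbb R}f(t)e^{-zt}dt$. Then $p\in\cP_A$ exactly when
$\widehat p=Q/\chi$ for a real polynomial $Q$ of degree less than~$n$. In particular,
$B=1+\widehat b$ with $b\in\cP_A$. For $p\in\cP_A$, the rational function $\widehat p/B$
vanishes at infinity and has all its poles in the right half-plane. Hence there is a
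function $g$ supported on $(-\infty,0]$ such that
\begin{equation}\label{eq.fact}
\widehat p=B\,\widehat g,\qquad p=g+b*g,\qquad \|g\|_2=\|p\|_2 .
\end{equation}
This factorization is standard in the theory of model spaces~\cite{Ni}. The use of $B$ in
inequalities for exponential sums is familiar from Newman's work~\cite{Ne}.

\begin{lem}\label{l.B}
Let $\alpha(A)=1$, $0<\sigma\le\frac12$ and $\theta=\tau/(1-\sigma^2)$. Then
\begin{equation}\label{eq.B}
\ln|B(-\sigma+i\omega)|\ \le\ \frac{\sigma\,\tau_A(\omega)}{1-\sigma^2},\qquad
\omega\in\mathbb R,
\end{equation}
and $\ |b(\theta+x)|\le S\,e^{-\sigma x}x^{-2}$ for all $x>0$.
\end{lem}
{\tt Proof.} For $z=-\sigma+i\omega$, we have
$$
|\alpha_j^2-\zeta_j^2|\ \ge\ \alpha_j^2+(\omega-\beta_j)^2-\sigma^2\ \ge\
(1-\sigma^2)\bigl(\alpha_j^2+(\omega-\beta_j)^2\bigr),
$$
so $|D(z)|\le\tau_A(\omega)/(1-\sigma^2)\le\theta$. The same bound holds on the segment
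from $i\omega$ to~$z$, and integration along this segment gives~(\ref{eq.B}).

Let $t=\theta+x$. On the line $\re z=-\sigma$,
$$
(B-1)\,e^{zt}=\frac d{dz}\Bigl[e^{zt}\Bigl(\frac B{t-D}-\frac1t\Bigr)\Bigr]
-\frac{B\,D'\,e^{zt}}{(t-D)^2}\,.
$$
The square bracket tends to zero at both ends of the line, while
$|Be^{zt}|\le e^{-\sigma x}$ and $|t-D|\ge x$. By the Laplace inversion formula,
$$
|b(t)|\le\frac{e^{-\sigma x}}{2\pi x^2}\int_{\mathbb R}|D'(-\sigma+i\omega)|\,d\omega
\le\frac{e^{-\sigma x}}{2x^2}\sum_j\Bigl(\frac1{\alpha_j-\sigma}+\frac1{\alpha_j+\sigma}\Bigr)
\le\frac{S\,e^{-\sigma x}}{x^2}\,.
$$
\eop

\section{Estimating $T_{cut}$ by the group delay}

\begin{thm}\label{th.delay}
Let $A$ be a real Hurwitz matrix with $\alpha(A)=1$, and let $L=\ln S$. Then
$$
\tau-8\,\tau^{1/3}\ \le\ T_{cut}(A)\ \le\ \tau+4\,\bigl(\tau^{1/3}L^{2/3}+L\bigr).
$$
\end{thm}
{\tt Proof.} {\em The upper bound.} Apply Lemma~\ref{l.B} with
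$\sigma=\min\{\frac12,(L/\tau)^{1/3}\}$, and put $x_0=2L/\sigma$. Since
$\ln2\le L\le S/2$ and $\tau\le S$, we have $x_0>2$ and $\theta+x_0\le4S$. For $x\ge x_0$
the lemma gives $|b(\theta+x)|\le S^{-1}x^{-2}$. Take a nonzero $p\in\cP_A$. By
(\ref{eq.fact}), $p(t)=\int_t^\infty b(s)g(t-s)\,ds$ for $t>0$, and the Cauchy--Schwarz
inequality yields
\begin{equation}\label{eq.tail}
p(\theta+x)^2\ \le\ S^{-2}x^{-3}\,\|p\|_2^2,\qquad x\ge x_0 .
\end{equation}
Integrating in~$x$, we see that the segment $[0,\theta+x_0]$ carries more than half of
$\|p\|_2^2$. Therefore
\begin{equation}\label{eq.L2}
\|p\|_2^2\ \le\ 8S\,\|p\|^2 .
\end{equation}
Now (\ref{eq.tail}) gives $|p(t)|<\|p\|$ for all $t\ge\theta+x_0$, so
$T_{cut}\le\theta+x_0$. It remains to note that
$\theta-\tau\le\frac43\tau^{1/3}L^{2/3}$ and $x_0\le2\tau^{1/3}L^{2/3}+4L$.

{\em The lower bound.} We pass a wave packet through the filter at a frequency $\omega_0$
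for which $\tau_A(\omega_0)=\tau$. Since $\tau_A'(\omega_0)=0$, inequality
(\ref{eq.second}) implies
\begin{equation}\label{eq.phase}
|\varphi(\omega_0+\xi)-\varphi(\omega_0)-\tau\xi|\ \le\ \tau|\xi|^3/3 .
\end{equation}
Let $\psi$ be the fourfold convolution of the indicator of $[-\frac14,\frac14]$,
normalized by $\psi(0)=1$. It is supported on $[-1,1]$ and equals $1-6t^2+6|t|^3$ near
zero. Moreover, $\psi(t)=\int e^{i\xi t}\eta(\xi)\,d\xi$, where $\eta$ is a probability
density with $\int\xi^2\eta(\xi)\,d\xi=-\psi''(0)=12$.

Put $h=4\tau^{1/3}$. We may assume that $\tau>2h$. The function
$g(t)=e^{i\omega_0t}\psi(1+t/h)$ is supported on $[-2h,0]$. Hence $p=g+b*g$ is a complex
solution of $\chi(d/dt)p=0$ on $[0,\infty)$, and
$$
p(t)=e^{i\omega_0t}\int e^{-i\varphi(\omega_0+\xi/h)}\,e^{i\xi(1+t/h)}\,\eta(\xi)\,d\xi .
$$
Using (\ref{eq.phase}) and the inequality $\min\{2,u\}\le2^{1/3}u^{2/3}$, we get
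$$
\Bigl|\,|p(t)|-\psi\Bigl(1+\frac{t-\tau}h\Bigr)\Bigr|\ \le\
\int\min\Bigl\{2,\frac{|\xi|^3}{192}\Bigr\}\eta(\xi)\,d\xi\ \le\
\frac{12\cdot2^{1/3}}{192^{2/3}}\ <\ \frac12\,.
$$
Thus $|p(\tau-h)|>\frac12$, while $|p|<\frac12$ on $[0,\tau-2h]$. The maximum of $|p|$ is
attained to the right of $\tau-2h$, and so $T_{cut}\ge\tau-2h$.
\eop

Rescaling, and noting that $\tau=\tau_A(0)=S$ for a real spectrum, we obtain

\begin{cor}\label{c.asym}
Along any sequence of real Hurwitz matrices with $\ln(\alpha S)=o(\alpha\tau)$, where
$\alpha=\alpha(A)$, we have $T_{cut}/\tau\to1$. If the spectra are real and
$\alpha S\to\infty$, then $T_{cut}\sim\sum_{j}2/|\lambda_j|$.
\end{cor}

\section{The Jordan block}

Let $J_n$, $n\ge2$, be the Jordan block of size~$n$ with the eigenvalue~$-1$, and let
$T_n=T_{cut}(J_n)$. The space $\cP_n=\cP_{J_n}$ consists of the functions $e^{-t}P(t)$ with
$\deg P\le n-1$. It contains the classical weighted Chebyshev polynomial $C=C_n$, for
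which $\|C\|=1$ and $C(t_i)=(-1)^{n-i}$ at some points $0=t_1<\dots<t_n$; see~\cite{KS}
or~\cite[Section~3]{PJ}. In this section $C$ is regarded as an entire function.

Each interval $(t_i,t_{i+1})$ contains exactly one zero of~$C$, which we write as
$t_n-y_i$. The equality $C'(t_n)=0$ means that $\sum1/y_i=1$. Hence, for $x\ge0$,
\begin{equation}\label{eq.C}
C(t_n+x)=e^{-x}\prod_{i=1}^{n-1}\Bigl(1+\frac x{y_i}\Bigr)
=\exp\Bigl(-\sum_{i=1}^{n-1}\phi\Bigl(\frac x{y_i}\Bigr)\Bigr),
\end{equation}
where $\phi(u)=u-\ln(1+u)$. We have $\phi(u)\le\min\{u,u^2/2\}$ for $u\ge0$, and
$\phi(u)\ge u^2/4$ for $0\le u\le1$. Put $\gamma_n=-C''(t_n)=\sum y_i^{-2}$. Then
$y_i\ge\gamma_n^{-1/2}$ for all~$i$.

\begin{prop}\label{p.J}
We have $T_n=t_n$. Every $q\in\cP_n$ with $\|q\|\le1$ satisfies
\begin{eqnarray}
1-q(T_n+x)&\ge&\tfrac15\min\{1,\gamma_nx^2\},\qquad x\ge0,\label{eq.drop}\\
q'(T_n)&\le&\sqrt{\gamma_n}\,\bigl(1-q(T_n)\bigr).\label{eq.slope}
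\end{eqnarray}
\end{prop}
{\tt Proof.} The functions
$l_i(t)=(-1)^{n-i}e^{t_i-t}\prod_{j\ne i}\frac{t-t_j}{t_i-t_j}$ are nonnegative for
$t\ge t_n$. By Lagrange interpolation,
\begin{equation}\label{eq.lagr}
C-q=\sum_{i=1}^ne_i\,l_i,\qquad e_i=1-(-1)^{n-i}q(t_i)\ge0 .
\end{equation}
So $q\le C$ on $[t_n,\infty)$. By (\ref{eq.C}), $C$ strictly decreases there, and
(\ref{eq.peak}) gives $T_n=t_n$. If $\gamma_nx^2\le1$, then
$C(T_n+x)\le e^{-\gamma_nx^2/4}\le1-\gamma_nx^2/5$. Together with the monotonicity, this
proves~(\ref{eq.drop}).

For $i<n$ we have $l_i(t_n)=0$, and hence $l_i'(t_n)\ge0$. Since $t_n-t_{i+1}<y_i$,
$$
l_n'(t_n)=-1+\sum_{i=1}^{n-1}\frac1{t_n-t_i}\ \ge\ -1+\sum_{i=1}^{n-2}\frac1{y_i}
=-\frac1{y_{n-1}}\ \ge\ -\sqrt{\gamma_n}\,.
$$
Differentiating (\ref{eq.lagr}) at $t_n$, we obtain (\ref{eq.slope}).
\eop

The next proposition is proved by the usual maximum principle for weighted
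polynomials~\cite{MS}. Since $\tau=2n$ for $J_n$, it shows that the lower remainder in
Theorem~\ref{th.delay} has the right order.

\begin{prop}\label{p.edge}
For $n\ge2$, we have $T_n<2n-2$, $\ 2n-T_n\asymp n^{1/3}$, $\ \gamma_n\asymp n^{-2/3}$,
and
\begin{equation}\label{eq.decay}
-\ln C_n(T_n+x)\ \le\ \min\{x,\ c\,n^{-1/2}x^{3/2}\},\qquad x\ge0 .
\end{equation}
\end{prop}
{\tt Proof.} Write $\nu=n-1$, $C(t)=e^{-t}P(t)$ and $t(z)=2\nu/(1-z^2)$. The function
$$
C(t(z))\,e^{-z\,t(z)}\Bigl(\frac{1+z}{1-z}\Bigr)^{\nu}
=P(t(z))\,e^{-2\nu/(1-z)}\Bigl(\frac{1+z}{1-z}\Bigr)^{\nu}
$$
is analytic and bounded for $\re z\le0$, because $\deg P\le\nu$. On the imaginary axis
$t(z)>0$, so the modulus of this function is at most~$1$ there, and hence in the whole
half-plane. Consequently,
$$
\ln|C(t(z))|\ \le\ 2\nu\,\re\bigl(\tfrac23z^3+\tfrac45z^5+\tfrac67z^7+\cdots\bigr),
\qquad \re z\le0,\ \ |z|<1 .
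$$
Since $z^2=(t-2\nu)/t$, this gives $|C(t)|<1$ for real $t>2\nu$, and
\begin{eqnarray}
\ln|C(2\nu+s)|&\le&-\tfrac16\,\nu^{-1/2}s^{3/2},\qquad 0<s\le2\nu,\label{eq.real}\\
\ln|C(t)|&\le&c\,n^{-1/2}|t-2\nu|^{3/2},\qquad t\in\mathbb C,\ \ |t-2\nu|\le\nu/2 .
\label{eq.compl}
\end{eqnarray}
Thus $\Delta=2\nu-T_n\ge0$. By (\ref{eq.C}), $\ln C(2\nu+s)\ge-\gamma_n(\Delta+s)^2/2$.
Compare this with (\ref{eq.real}). Letting $s\to0$ shows that $\Delta>0$, and then the
choice $s=\Delta$ gives
\begin{equation}\label{eq.prod}
12\,\gamma_n\sqrt{\nu\Delta}\ \ge\ 1 .
\end{equation}

For each fixed $n$, the remaining assertions hold with some constants, so we assume that
$n$ is large. By Theorem~\ref{th.delay},
\begin{equation}\label{eq.Tn}
T_n\ \ge\ 2n-11\,n^{1/3},
\end{equation}
so $\Delta\le11n^{1/3}$. By (\ref{eq.compl}), $|C|\le c$ on the circle $|t-T_n|=n^{1/3}$,
and Cauchy's inequality gives $\gamma_n\le cn^{-2/3}$. These two upper bounds and
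(\ref{eq.prod}) imply the matching lower bounds for $\gamma_n$ and~$\Delta$.

Let $Z(r)$ be the number of indices with $y_i\le r$. We claim that
$Z(r)\le cn^{-1/2}r^{3/2}$. This is clear for $r<\gamma_n^{-1/2}$, when $Z(r)=0$, and for
$r>\nu/4$, since $Z(r)\le\nu$. In between we have $\Delta\le cr$, and the claim follows
from (\ref{eq.compl}) and from $2^{Z(r)}\le\prod(1+r^2/y_i^2)=|C(T_n+ir)|^2$. Therefore
$$
\sum_i\phi\Bigl(\frac x{y_i}\Bigr)=\int_0^\infty\frac{x^2\,Z(r)}{r^2(r+x)}\,dr\ \le\
c\,n^{-1/2}x^{3/2}.
$$
The same sum is also at most $\sum x/y_i=x$, which proves (\ref{eq.decay}).
\eop

\section{The largest critical length}

Theorem~\ref{th.delay} cannot distinguish $J_n$ from the matrices close to it. To do this
we need to know that near the point~$2n$ every quasipolynomial is almost a slowly varying
function, however large its frequencies are.

\begin{lem}\label{l.smooth}
Let $\alpha(A)=1$, and let $n$ exceed a suitable absolute constant. For every $p\in\cP_A$
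with $\|p\|\le1$, there is $f\in\cP_A$ such that
$$
\|f''\|\le cn^{-0.6},\qquad\|f'''\|\le cn^{-0.9},\qquad
|p(t)-f(t)|\le cn^{-2}\quad\mbox{for }\ t\ge2n-12n^{1/3}.
$$
\end{lem}
{\tt Proof.} Since $\alpha_j\ge1$, we have
$2\alpha_j/(\alpha_j^2+x^2)\le2-\min\{1,x^2\}$. The function $\tau_A$ is even, because $A$
is real. Averaging $\tau_A(\omega)$ and $\tau_A(-\omega)$, and using
$(\omega-\beta_j)^2+(\omega+\beta_j)^2\ge2\omega^2$, we get
\begin{equation}\label{eq.parab}
\tau_A(\omega)\ \le\ 2n-n\min\{\omega^2,\tfrac12\}.
\end{equation}

Put $\Omega=n^{-0.3}$ and $(Uv)(t)=\Omega\int_0^\infty e^{-\Omega s}v(t+s)\,ds$. On the
half-line $t\ge0$, the operator $U$ preserves $\cP_A$ and does not increase the norm, and
$(Uv)'=\Omega(Uv-v)$. Let
$$
r=(I-U^3)^{150}\,p,\qquad f=p-r .
$$
Then $f$ is obtained from $p$ by applying a fixed polynomial in $U$ that is divisible
by~$U^3$. Hence $\|f^{(j)}\|\le c\,\Omega^j$ for $j\le3$.

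To estimate $r$, we define it by the same formula on the whole line. By (\ref{eq.fact}),
$\widehat r=HB\,\widehat g$ in the strip $-1<\re z<0$, where
$$
H(z)=\Bigl(1-\Bigl(\frac\Omega{\Omega-z}\Bigr)^3\Bigr)^{150},\qquad
|H(z)|\le\min\bigl\{2,\ 3|z|/\Omega\bigr\}^{150}.
$$
Let $\sigma=n^{-1/3}$ and $z=-\sigma+i\omega$. By (\ref{eq.B}),
$\ln|B(z)|\le\sigma\tau_A(\omega)+3$. If $|\omega|\le n^{-0.32}$, then
$|H(z)|\le cn^{-3}$. If $|\omega|>n^{-0.32}$, then
$\sigma\tau_A(\omega)\le2n\sigma-n^{0.02}$ by (\ref{eq.parab}). In both cases
$|H(z)B(z)|\le cn^{-3}e^{2n\sigma}$. Since $g$ is supported on $(-\infty,0]$, inequality
(\ref{eq.L2}) gives $\|e^{\sigma t}g\|_2\le\|p\|_2\le4\sqrt n$. By Plancherel's theorem,
\begin{equation}\label{eq.r}
\|e^{\sigma t}r\|_2\ \le\ c\,n^{-5/2}e^{2n\sigma}.
\end{equation}

Finally, we use an inequality of Borwein and Erd\'elyi (see~\cite[Lemma 12.5]{E}):
$r(t)^2\le n\int_{t-1}^{t+1}r^2$ for $t\ge1$. Its proof is short. The squares of an
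orthonormal basis of $\cP_A$ in $L_2[0,1]$ have sum at most~$n$ at some point $s\in[0,1]$.
So $v(s)^2\le n\int_0^1v^2$ for all $v\in\cP_A$, and one takes $v=r(\,\cdot+t-s)$.
Together with (\ref{eq.r}), this gives $|r(t)|\le cn^{-2}e^{\sigma(2n-t)}$, as required.
\eop

\begin{thm}\label{th.main}
There is an absolute constant $d_0$ such that for every $d\ge d_0$ and every real Hurwitz
$d\times d$ matrix~$A$,
$$
T_{cut}(A)\ \le\ \frac{T_d}{\alpha(A)}\ <\ \frac{2d-2}{\alpha(A)}\,.
$$
The first inequality is an equality if and only if $A$ is similar to a single Jordan
block.
\end{thm}
{\tt Proof.} The second inequality is contained in Proposition~\ref{p.edge}. Let
$\alpha(A)=1$. If $\chi=(z+1)^d$, that is, if $A$ is similar to $J_d$, then
$T_{cut}(A)=T_d$. Suppose that $\chi\ne(z+1)^d$ but $T_{cut}(A)\ge T_d$. Passing to the
companion matrix of $\chi(z)(z+2)^{d-n}$ can only enlarge $\cP_A$, so we may assume that
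$n=d$. Write $T=T_n$ and $\gamma=\gamma_n$. By (\ref{eq.peak}), there is $p\in\cP_A$ with
$$
p(T)=\|p\|=1,\qquad p'(T)=0 .
$$
We construct from $p$ a function $q\in\cP_n$ that violates (\ref{eq.slope}) if $n$ is
large. All the estimates below are uniform in $A$ and~$p$.

\smallskip
{\em Step 1. A random delay.} Put $w=1/(z+1)$. The function
$\chi(z)/\bigl(\chi(0)(z+1)^n\bigr)$ is a product of factors
$$
\frac{1+(\alpha_j-1)w}{\alpha_j}\qquad\mbox{and}\qquad
\frac{1+2(\alpha_j-1)w+\bigl((\alpha_j-1)^2+\beta_j^2\bigr)w^2}{\alpha_j^2+\beta_j^2}\,,
$$
one for each real root and one for each conjugate pair. Every factor has nonnegative
coefficients with sum~$1$. Therefore
\begin{equation}\label{eq.gen}
\frac{\chi(z)}{\chi(0)(z+1)^n}=\sum_{k=0}^n\frac{\pi_k}{(z+1)^k}\,,
\end{equation}
where $(\pi_k)$ is the distribution of a sum $K$ of independent random variables $K_j$
with values in $\{0,1,2\}$. Differentiating (\ref{eq.gen}) at $z=0$, we find
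$$
\mu:=\E K=n-\tau_A(0)/2 .
$$
Since $\chi\ne(z+1)^n$, we have $\mu>0$. By independence, for $l=1,2$,
$$
\E K^{l+1}\ \le\ \sum_j\E K_j\cdot\E(K-K_j+2)^l\ \le\ \mu\,\E(K+2)^l .
$$
So $\E K^2\le\mu(\mu+2)$ and $\E K^3\le\mu(\mu+3)^2$.

Let $X_k$ be a sum of $k$ independent exponential variables with mean~$1$, independent
of~$K$, with $X_0=0$. The first three moments of $X_k$ are $k$, $k(k+1)$ and
$k(k+1)(k+2)$. Hence $X=X_K$ satisfies
\begin{equation}\label{eq.mom}
\E X=\mu,\qquad\E X^2\le\mu(\mu+3),\qquad\E X^3\le6\,\E K^3\le6\mu(\mu+3)^2 .
\end{equation}
Recalling that $p=0$ on the negative half-line, we define
$$
p_k(t)=\E p(t-X_k),\qquad q(t)=\E p(t-X)=\sum_k\pi_k\,p_k(t).
$$
Clearly $\|q\|\le1$. If $\widehat p=Q/\chi$, then (\ref{eq.gen}) gives
$\widehat q=Q/\bigl(\chi(0)(z+1)^n\bigr)$. Thus $q\in\cP_n$.

\smallskip
{\em Step 2. The shape of the peak.} Let $u(s)=1-p(T-s)$, $s\in\mathbb R$. Then
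$0\le u\le2$, $u(0)=0$, and
\begin{equation}\label{eq.qu}
1-q(T+x)=\E u(X-x).
\end{equation}
We claim that there is a number $\rho$ such that, for all real~$s$,
\begin{equation}\label{eq.u}
u(s)\le cn^{-0.6}(1+s^2),\qquad|u(s)-\rho s^2|\le cn^{-0.9}(1+|s|^3).
\end{equation}
Take $f$ from Lemma~\ref{l.smooth}, and put $v(s)=1-f(T-s)$ and $\rho=v''(0)/2$. By
(\ref{eq.Tn}), $|u-v|\le cn^{-2}$ for $|s|\le n^{1/3}$. Hence $|v(0)|\le cn^{-2}$ and
$v(\pm1/n)\ge-cn^{-2}$. Since $|v''|\le c$, it follows that $|v'(0)|\le c/n$. Taylor's
formula now gives (\ref{eq.u}) for $|s|\le n^{1/3}$. For $|s|>n^{1/3}$, both inequalities
follow from $0\le u\le2$ and $|\rho|\le cn^{-0.6}$.

\smallskip
{\em Step 3. The delay is short.} By Theorem~\ref{th.delay}, (\ref{eq.Tn}) and the
assumption $T_{cut}(A)\ge T$, we have $\tau\ge2n-R$ with $R=cn^{1/3}\ln n$. Let
$\tau_A(\omega_0)=\tau$. Then $n\omega_0^2\le R$ by (\ref{eq.parab}), and
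$\tau_A(0)\ge\tau-\tau\omega_0^2\ge2n-3R$ by (\ref{eq.second}). So $\mu\le3R/2$.

To improve this bound, take $x=\mu$ in (\ref{eq.drop}) and use
(\ref{eq.mom})--(\ref{eq.u}):
$$
\tfrac15\min\{1,\gamma\mu^2\}\ \le\ \E u(X-\mu)\ \le\ cn^{-0.6}(1+3\mu).
$$
The right-hand side tends to zero, so for large $n$ the minimum equals $\gamma\mu^2$.
Since $\gamma\asymp n^{-2/3}$, we obtain $\mu^2\le cn^{1/15}(1+\mu)$, that is,
\begin{equation}\label{eq.mu}
\mu\ \le\ c\,n^{1/15}.
\end{equation}

\smallskip
{\em Step 4. The peak is not flat.} Now take $x=n^{0.1}$. By (\ref{eq.mom}) and
(\ref{eq.mu}), $\E(X-x)^2=(1+o(1))\,x^2$ and $\E|X-x|^3\le cx^3$. Hence (\ref{eq.drop}),
(\ref{eq.qu}) and (\ref{eq.u}) give
$$
\tfrac15\,\gamma x^2\ \le\ (1+o(1))\,\rho x^2+cn^{-0.9}x^3 .
$$
As $n^{-0.9}x=o(\gamma)$, for large $n$ we have
\begin{equation}\label{eq.rho}
\rho\ \ge\ \gamma/6\ \ge\ c\,n^{-2/3}.
\end{equation}

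\smallskip
{\em Step 5. The contradiction.} The number $\mu$ can be arbitrarily small, so the errors
now have to be estimated relative to~$\mu$. Put $\delta_k=1-p_k(T)=\E u(X_k)$. By
(\ref{eq.u}),
$$
\delta_k=\rho\,k(k+1)+O(n^{-0.9}k^3),
$$
and this holds for $k=0$ too, since $\delta_0=0$. For $k\ge1$ we have
$p_k(t)=\int_0^te^{s-t}p_{k-1}(s)\,ds$, so
$p_k'(T)=p_{k-1}(T)-p_k(T)=\delta_k-\delta_{k-1}$. Also $p_0'(T)=0$. Summing with the
weights $\pi_k$, we get
$$
q'(T)=2\rho\mu+O\bigl(n^{-0.9}\,\E K^3\bigr),\qquad
1-q(T)=\rho\,\E X^2+O\bigl(n^{-0.9}\,\E K^3\bigr).
$$
By (\ref{eq.mom}), (\ref{eq.mu}) and (\ref{eq.rho}),
$\ n^{-0.9}\,\E K^3\le c\mu\,n^{-23/30}\le c\rho\mu\,n^{-0.1}$. Therefore, for large~$n$,
$$
q'(T)\ \ge\ \rho\mu,\qquad
\sqrt\gamma\,\bigl(1-q(T)\bigr)\ \le\ c\,n^{-1/3+1/15}\rho\mu .
$$
Since $\rho\mu>0$, this contradicts (\ref{eq.slope}) as soon as $n$ exceeds an absolute
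constant.
\eop

\begin{cor}\label{c.switch}
Let $d\ge d_0$.

{\rm (a)} A switching system in $\mathbb R^d$ with Hurwitz regimes is stable if and only
if it is stable under those switching laws in which no interval of a regime~$A$ is longer
than $m(A)+(2d-2)/\alpha(A)$.

{\rm (b)} For every real Hurwitz $d\times d$ matrix $A$ and every operator norm, all
points of maximum of $\|e^{tA}\|$ over $t\ge0$ lie in $[0,\,T_d/\alpha(A)]$. The constant
$T_d$ cannot be decreased.
\end{cor}
{\tt Proof.} Part (a) follows from Theorems A and~\ref{th.main}. For (b), let $t_0$ be a
point of maximum. Choose a unit vector $\boldsymbol x$ and a unit functional
$\boldsymbol y$ with $(\boldsymbol y,e^{t_0A}\boldsymbol x)=\|e^{t_0A}\|$. The function
$(\boldsymbol y,e^{tA}\boldsymbol x)$ belongs to $\cP_A$ and attains its norm at~$t_0$, so
$t_0\le T_{cut}(A)$. Conversely, for $A=J_d$ and the norm with the unit ball~$G$, we have
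$\|e^{tA}\|\le1$ for all $t\ge0$, with equality at $t=T_d$.
\eop

\begin{rem}
{\em The constant $d_0$ that comes from the proof is very large, and we have not computed
it. We expect Theorem~\ref{th.main} to hold for all $d\ge2$, but we have no proof of this.
In every dimension, Theorem~\ref{th.delay} gives the explicit bound
$\alpha(A)\,T_{cut}(A)\le2d+4(2d)^{1/3}\ln^{2/3}(2d)+4\ln(2d)$.}
\end{rem}

\section{Sharpness and examples}

Both terms of the upper remainder in Theorem~\ref{th.delay} are needed.

\begin{prop}\label{p.sharp}
For all sufficiently large integers $N$ and all integers $k\in[2,N]$, there is a real
Hurwitz matrix $A$ of size $2kN$ with $\alpha(A)=1$, $S=4kN$ and $2k\le\tau\le2k+1$, such
that
$$
T_{cut}(A)\ \ge\ \tau+c\,\bigl(\tau^{1/3}L^{2/3}+L\bigr),\qquad L=\ln S .
$$
In particular, the ratio $T_{cut}/\tau$ is unbounded on the set of real Hurwitz matrices
of all sizes.
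\end{prop}
{\tt Proof.} Choose $\beta_j\in[2jN,(2j+1)N]$, $j=1,\dots,N$, independently and uniformly,
and put $W(s)=\frac1N\sum_j\cos\beta_js$. For $s\ge1$ we have $|\E W(s)|\le2/N$. By
Hoeffding's inequality, $|W(s)-\E W(s)|$ exceeds $\frac12N^{-1/3}$ with probability at
most $2\exp(-N^{1/3}/8)$. We apply this on a grid with step $N^{-3}$ and use
$|W'|\le3N^2$. For large~$N$, we obtain numbers $\beta_j$ for which $|W|\le N^{-1/3}$ on
$[1,3N]$.

Let $A$ be the companion matrix of the polynomial with the roots $-1\pm i\beta_j$, each of
multiplicity~$k$. The numbers $\pm\beta_j$ are at least $N$ apart, so
$2k\le\tau\le2k(1+cN^{-2})\le2k+1$. Put
$$
x=c_0\max\{k^{1/3}\ln^{2/3}N,\ \ln N\},\qquad T=T_k+x .
$$
If the absolute constant $c_0>0$ is small enough, then $T\le3N$, and (\ref{eq.decay})
gives $C_k(T)\ge N^{-1/4}$. The function $p(t)=C_k(t)\,W(t-T)$ belongs to $\cP_A$. It
satisfies $p(T)\ge N^{-1/4}$, while $|p|\le N^{-1/3}$ on $[0,T-1]$. Hence
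$T_{cut}(A)\ge T-1$. Since $T_k\ge2k-11k^{1/3}$ by Theorem~\ref{th.delay}, for large $N$
we get
$$
T_{cut}(A)\ \ge\ \tau+x-11k^{1/3}-2\ \ge\ \tau+x/2 .
$$
It remains to note that $L\asymp\ln N$. The last assertion is the case $k=2$.
\eop

\noindent\textbf{Example 1}. Let $A=-{\rm diag}\,(1,2^s,\dots,d^s)$, and let $d\to\infty$.
By Corollary~\ref{c.asym}, $T_{cut}\sim2d^{1-s}/(1-s)$ for $0<s<1$, and
$T_{cut}\sim2\ln d$ for $s=1$. For $s>1$, Theorem~\ref{th.delay} shows that $T_{cut}$
stays bounded. The value $s=2$ gives the Galerkin approximations of the heat equation on
$[0,\pi]$ with Dirichlet conditions. Here $\tau=S<\pi^2/3$, and so $T_{cut}<15$ for
every~$d$.

\medskip
\noindent\textbf{Example 2}. Let $A=d^{-1/2}Y-aI$, where $a>1$ is fixed and $Y$ has
independent real standard Gaussian entries. The eigenvalues of $d^{-1/2}Y$ are almost
surely simple. As $d\to\infty$, their empirical distribution tends to the uniform
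distribution on the unit disc and their largest modulus tends to~$1$, both in probability
(see~\cite{BC}). The functions $\lambda\mapsto2\,\re(i\omega-\lambda)^{-1}$ are harmonic,
uniformly bounded and uniformly Lipschitz in the half-plane $\re\lambda\le(1-a)/2$. By the
mean value property, $\tau_A(\omega)/d\to2a/(a^2+\omega^2)$ uniformly in~$\omega$. Hence
Corollary~\ref{c.asym} gives $T_{cut}(A)/d\to2/a$ in probability. For the Jordan block
with the same stability margin, the limit is $2/(a-1)$.

\begin{thebibliography}{99}

\bibitem{BC} C.~Bordenave and D.~Chafa\"{\i}, {\em Around the circular law},
Probab. Surv. 9 (2012), 1--89.

\bibitem{E} T.~Erd\'elyi, {\em Inequalities for exponential sums}, arXiv:1602.02315
(cited with the numbering of that version).

\bibitem{KP} R.~Kamalov and V.Yu.~Protasov, {\em The length of switching intervals of a
stable linear system}, arXiv:2209.12219.

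\bibitem{KS} S.~Karlin and W.J.~Studden, {\em Tchebycheff Systems: With Applications in
Analysis and Statistics}, Interscience, New York, 1966.

\bibitem{MS} H.N.~Mhaskar and E.B.~Saff, {\em Where does the sup norm of a weighted
polynomial live?}, Constr. Approx. 1 (1985), 71--91.

\bibitem{Ne} D.J.~Newman, {\em Derivative bounds for M\"untz polynomials},
J. Approx. Theory 18 (1976), 360--362.

\bibitem{Ni} N.K.~Nikolski, {\em Operators, Functions, and Systems: An Easy Reading},
Amer. Math. Soc., Providence, 2002.

\bibitem{PJ} V.Yu.~Protasov and R.M.~Jungers, {\em Stability of linear switching systems
and Markov--Bernstein inequalities for exponents}, arXiv:1407.3927.

\bibitem{PK} V.Yu.~Protasov and R.~Kamalov, {\em How do the lengths of switching intervals
influence the stability of a dynamical system?}, arXiv:2312.10506.

\bibitem{Pt} V.~Pt\'ak, {\em Spectral radius, norms of iterates, and the critical
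exponent}, Linear Algebra Appl. 1 (1968), 245--260.

\bibitem{St} \'U.F.~Stef\'ansson, {\em On the smallest and largest zeros of
M\"untz--Legendre polynomials}, Canad. Math. Bull. 56 (2013).

\bibitem{Z} R.~Zhang, {\em Optimal extrapolation bounds for sparse Fourier sums},
arXiv:2607.10501.

\end{thebibliography}

\end{document}
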